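# Curvature Forces Biconjugate Points in Variational Obstacle Avoidance Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Riemannian cubics obey no Cartan–Hadamard theorem: a complete Riemannian manifold whose cubics have no biconjugate points is flat. No compactness, symmetry or curvature bound is assumed. For an artificial potential attaining its maximum, all critical points of the obstacle avoidance problem are local minimizers exactly when the metric is flat and the potential is constant. Global minimizers are always unique exactly when, in addition, the manifold is Euclidean space. In nonpositive curvature we compute the Morse index of an explicit cubic. Lie groups with left-invariant metrics are treated as an application.

## 1. Introduction

A basic task in motion planning is to steer a mechanical system from one position and velocity to another with the least control effort. On a Riemannian configuration space, this effort is commonly measured by the integral of the squared covariant acceleration. Its critical points are the *Riemannian cubics* of Noakes et al. (1989) and Crouch and Silva Leite (1995). In Euclidean space the problem is strictly convex, so solving the Euler–Lagrange equation is the same as finding the unique optimal trajectory.

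Obstacles are usually handled by adding an artificial potential to the action (Bloch et al., 2017). Local optimality of a critical point is then governed by *biconjugate points*, studied by Camarinha et al. (2001) for cubics and by Goodman (2022) in the presence of a potential. Goodman and Colombo (2023) showed that their absence is sufficient for local optimality, and on Lie groups they turned this condition into a determinant test. The test has to be run one trajectory at a time. For geodesics, the Cartan–Hadamard theorem makes the corresponding test unnecessary on every manifold of nonpositive curvature. It is natural to ask for which metrics and potentials the same happens for cubics.

The available results do not decide this. Giambò et al. (2002) proved existence of minimizers and obtained multiplicity from the topology of the path space, which gives no information on a contractible manifold. Hardering and Wirth (2020) proved uniqueness for splines that sample a fixed curve finely enough. Pauley and Noakes (2012) found that cubics in negative curvature need not extend for all time. Tahraoui and Vialard (2016) exhibited reparametrized geodesics of an infinite-dimensional diffeomorphism group that do not minimize a relaxed acceleration functional. For geodesics, absence of conjugate points implies flatness only under global hypotheses, for instance on tori (Hopf, 1948; Burago and Ivanov, 1994) or for asymptotically Euclidean metrics (Guillarmou et al., 2019).

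In this paper we prove that for cubics completeness is the only hypothesis needed. Every complete geodesic whose Jacobi operator is not identically zero can be reparametrized into a cubic with biconjugate points (Theorem 1). If the curvature is at most $-\kappa^2$, a segment of length $5/\kappa$ suffices (Theorem 2). No potential removes the phenomenon, and a nonconstant potential attaining its maximum produces it even in flat space (Theorem 3). It follows that Euclidean space is the only complete manifold on which optimal trajectories are always unique, or can always be chosen continuously in the boundary data (Theorem 4). Finally, we determine the Lie groups on which the determinant test can never fail.

The proof of Theorem 1 uses three ways of moving along one geodesic. Stopping twice excludes conjugate points. Turning back once gives a one-sided integral inequality for Jacobi fields of slow growth. Pausing and then continuing shows that the slowly growing fields at the two ends coincide. A Liouville theorem for the resulting pair of inequalities then forces the curvature to vanish.

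## 2. Background on Riemannian cubics

Throughout, $Q$ is a connected, complete, smooth Riemannian manifold of dimension $n$. We write $D_t$ for the covariant derivative along a curve, and $R(X,Y)Z=\nabla_X\nabla_YZ-\nabla_Y\nabla_XZ-\nabla_{[X,Y]}Z$. The *artificial potential* is a smooth function $V:Q\to[0,\infty)$.

### 2.1 Admissible Path Space and Index Form

For $\xi,\eta\in TQ$, let $\Omega$ be the manifold of $H^2$ curves $q:[a,b]\to Q$ with $(q,\dot q)(a)=\xi$ and $(q,\dot q)(b)=\eta$. The functional

$$J[q]=\int_a^b\Big(\tfrac12|D_t\dot q|^2+V(q)\Big)dt$$

attains its minimum on $\Omega$. Its critical points are the smooth solutions in $\Omega$ of

$$D_t^3\dot q+R(D_t\dot q,\dot q)\dot q=-\operatorname{grad}V(q)\tag{1}$$

(Giambò et al., 2002; Goodman and Colombo, 2021; Goodman, 2022). Solutions of (1) are called *modified cubics*, or *Riemannian cubics* if $V=0$. An *$\Omega$-local minimizer* minimizes $J$ in some $C^1$ neighborhood within $\Omega$.

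The *index form* $I$ of a modified cubic is the Hessian of $J$, and we write $I(X)=I(X,X)$. A parallel orthonormal frame identifies $X\in T_q\Omega$ with a function $y\in H^2_0([a,b];\mathbb R^n)$. Then $I$ equals $\int|\ddot y|^2dt$ plus lower-order terms.

*Bi-Jacobi fields* are the solutions of the Euler–Lagrange equation of $I$, a linear equation with leading term $D_t^4X$. Two distinct times are *biconjugate* if some nonzero bi-Jacobi field satisfies $X=D_tX=0$ at both. We recall two standard facts.

**Lemma 1.** *Let $q$ be a modified cubic on $[a,b']$, and let $a<b<b'$.*

1. *If $I$ is not positive definite on $[a,b]$, then some $t\in(a,b]$ is biconjugate to $a$.*
2. *If $a$ and $b$ are biconjugate, then $I$ takes a negative value on $[a,b']$.*

*Proof.* The minimum of $I$ over fields in $H_0^2([a,t])$ of unit $L^2$ norm is attained. It is continuous in $t$, as one sees by rescaling to a fixed interval, and it is positive for $t$ near $a$. In case 1 it therefore vanishes at some $t\le b$, and a minimizing field is then a bi-Jacobi field.

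In case 2, extend the bi-Jacobi field by zero to $[a,b']$. The extension satisfies $I(X)=0$. If $I\ge0$, it lies in the kernel of $I$ and solves the bi-Jacobi equation on $[a,b']$. This is impossible for a nonzero field that vanishes on an interval. $\square$

We call a modified cubic *unstable* if $I$ takes a negative value on some compact subinterval of its domain, and *stable* otherwise. An unstable curve is not an $\Omega$-local minimizer on that subinterval. By Lemma 1, a modified cubic on an open interval is stable if and only if it has no biconjugate points. In that case $I$ is positive definite on every compact subinterval.

### 2.2 Jacobi Fields Along a Geodesic

Let $\gamma:\mathbb R\to Q$ be a unit-speed geodesic. Primes denote derivatives in its arclength $s$. In a parallel orthonormal frame, the *Jacobi operator* $R(\cdot,\gamma')\gamma'$ is a symmetric matrix $K(s)$. Put

$$LY=Y''+KY,\qquad E(Y,Z)=\int_{\mathbb R}\big(\langle Y',Z'\rangle-\langle KY,Z\rangle\big)ds,\qquad E(Y)=E(Y,Y).$$

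Jacobi fields are the solutions of $LZ=0$. A *test field* is a continuous, piecewise smooth field with compact support. For such a field, $LY$ is computed separately on each smooth piece.

If $\gamma$ has no conjugate points, then $E\ge0$ on test fields, and hence

$$E(Y,Z)^2\le E(Y)E(Z)\tag{2}$$

for all test fields $Y,Z$. For a Jacobi field $Z$ and a function $f$ we have

$$|(fZ)'|^2-f^2\langle KZ,Z\rangle=(f')^2|Z|^2+\big(f^2\langle Z,Z'\rangle\big)'.\tag{3}$$

We fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and put $\chi_m(s)=\chi(s/m)$.

## 3. Biconjugate points along reparametrized geodesics

In this section $V=0$. If $\sigma$ is a real polynomial of degree at most three, then $q=\gamma\circ\sigma$ solves (1) on all of $\mathbb R$. We write $v=\dot\sigma$ and denote the constant $\ddot v$ by $j$. Functions of $s$ that appear in formulas in $t$ are evaluated at $\sigma(t)$.

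**Proposition 1.** *The index form of $\gamma\circ\sigma$ is $I(y)=\int\mathcal L\,dt$, where*

$$\mathcal L=|\ddot y+v^2Ky|^2+jv\langle Ky,y\rangle-2v\dot v\langle Ky,\dot y\rangle.\tag{4}$$

*On any interval where $\dot y=vz$ with $z$ smooth,*

$$\mathcal L=v^2|\dot z+vKy|^2-jv\big(|z|^2-\langle Ky,y\rangle\big)+\frac{d}{dt}\big(v\dot v|z|^2\big).\tag{5}$$

*Proof.* By density we may take the field $X$ with components $y$ to be smooth and compactly supported. Consider the variation $\alpha(r,t)=\exp_{q(t)}(rX(t))$. Put $S=\partial_r\alpha$, $U=\partial_t\alpha$ and $F=D_tU$. Since $D_rS=0$, commuting derivatives gives

$$D_rF=D_t^2S+R(S,U)U,$$

$$D_r^2F=D_t\big(R(S,U)S\big)+2R(S,U)D_tS+(\nabla_SR)(S,U)U+R(S,D_tS)U.$$

We have $I(X)=\int\big(|D_rF|^2+\langle D_r^2F,F\rangle\big)dt$ at $r=0$. There $U=v\gamma'$, $F=\dot v\gamma'$ and $D_tF=j\gamma'$.

The last two terms of $D_r^2F$ are orthogonal to $\gamma'$, by skew-symmetry of $R$ and $\nabla R$. Integrate the first term by parts and use $\langle R(X,\gamma')W,\gamma'\rangle=-\langle KX,W\rangle$. This gives (4).

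If $\dot y=vz$, then $\ddot y+v^2Ky=\dot vz+v(\dot z+vKy)$. Expanding the square gives (5). $\square$

**Lemma 2.** *If $\gamma$ has conjugate points, then some $\gamma\circ\sigma$ is unstable.*

*Proof.* Let $Z\ne0$ be a Jacobi field vanishing at $s_1<s_2$, and take $\sigma(t)=s_1+(s_2-s_1)(3t^2-2t^3)$. Then $v(0)=v(1)=0$, so $y=Z\circ\sigma$ belongs to $H_0^2([0,1])$. Formula (5) with $z=Z'$ gives

$$I(y)=-j\int_{s_1}^{s_2}\big(|Z'|^2-\langle KZ,Z\rangle\big)ds=0.$$

The claim follows from Lemma 1. $\square$

### 3.1 Turning Back

For a smooth function $\rho:\mathbb R\to\mathbb R$ that is bounded below, define

$$M_\pm\rho(s)=\int_0^\infty\frac{\rho(s\pm t^2)-\rho(s)}{t^2}\,dt\in(-\infty,+\infty].$$

Up to a negative constant, these are the two one-sided derivatives of order $1/2$. Let $\mathcal S^\pm$ be the space of Jacobi fields $Z$ such that

$$\int_{\pm s\ge0}\frac{|Z(s)|^2}{1+s^2}\,ds<\infty .$$

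These spaces play the role of the stable and unstable Jacobi fields in the argument of Hopf (1948).

**Lemma 3.** *Fix a sign and suppose that $t\mapsto\gamma(s_0\pm t^2/2)$ is stable. Then for every $e\in\mathbb R^n$ there is $Z\in\mathcal S^\pm$ with $Z(s_0)=e$ and $M_\pm(|Z|^2)(s_0)\le0$.*

*Proof.* Reversing $\gamma$ if necessary, we take $\sigma=s_0+t^2/2$, so that $v=t$ and $j=0$. For $T>0$, define a quadratic form on Jacobi fields by

$$N_T(Z)=\lim_{\delta\to0}\Big(\int_\delta^T\frac{|Z|^2}{t^2}dt-\frac{|Z(s_0)|^2}{\delta}\Big)=\int_0^T\frac{|Z|^2-|Z(s_0)|^2}{t^2}dt-\frac{|Z(s_0)|^2}{T}.$$

It is positive definite on the fields vanishing at $s_0$. Hence on the affine space $\{Z(s_0)=e\}$ it has compact sublevel sets and a minimizer $Z$. This minimizer satisfies

$$\int_0^T\frac{\langle Z,W\rangle}{t^2}dt=0\quad\text{for all Jacobi fields }W\text{ with }W(s_0)=0.\tag{6}$$

We construct a variation field on which $I$ equals $-2N_T(Z)$. On $[0,T]$, solve the regular linear system

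$$\dot y=Z+tr,\qquad \dot r=-Z'-tKy,\qquad y(T)=0,\qquad r(T)=-Z(\sigma(T))/T.$$

For $t>0$, put $z=\dot y/t=Z/t+r$. Then $z(T)=0$ and $\dot z+tKy=-Z/t^2$. For any Jacobi field $W$, the derivative of $\langle z,W\rangle-\langle y,W'\rangle$ is $\langle\dot z+tKy,W\rangle$. Therefore

$$\big(\langle z,W\rangle-\langle y,W'\rangle\big)\big|_{t=\delta}=\int_\delta^T\frac{\langle Z,W\rangle}{t^2}dt.\tag{7}$$

If $W(s_0)=0$, then $\langle z,W\rangle=O(\delta)$ at $t=\delta$, so (6) and (7) give $\langle y(0),W'(s_0)\rangle=0$. Since $W'(s_0)$ is arbitrary, $y(0)=0$. Now take $W=Z$ in (7), subtract $|e|^2/\delta$ and let $\delta\to0$. This gives $\langle r(0),e\rangle=N_T(Z)$. By (5),

$$\int_\delta^T\mathcal L\,dt=\int_\delta^T\frac{|Z|^2}{t^2}dt-\delta|z(\delta)|^2\ \longrightarrow\ N_T(Z)-2\langle r(0),e\rangle=-N_T(Z).$$

Because $y(0)=0$, the odd extension of $y$ is $C^1$ and belongs to $H_0^2([-T,T])$. Its integrand (4) is even. Thus $I(y)=-2N_T(Z)$, and stability gives $N_T(Z)\le0$.

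The compact sets $\{Z:Z(s_0)=e,\ N_T(Z)\le0\}$ are therefore nonempty. They decrease as $T$ grows, since $\partial_TN_T(Z)=|Z(\sigma(T))|^2/T^2\ge0$. A field $Z$ in their intersection satisfies $M_+(|Z|^2)(s_0)\le0$, as one sees by letting $T\to\infty$ and rescaling $t$. In particular $\int_1^\infty|Z|^2s^{-3/2}ds<\infty$, so $Z\in\mathcal S^+$. $\square$

### 3.2 Pausing

Now let $\sigma=t^3/3$, so that $v=t^2$ and $j=2$. Let $Y$ be a test field that is $C^1$ except possibly at $s=0$. Since $v(0)=0$, the field $Y\circ\sigma$ is $C^1$ and belongs to $H^2$. Applying (5) with $z=Y'$ on each side of $t=0$ gives

$$I(Y\circ\sigma)=9\int_{\mathbb R}s^2|LY|^2ds-2E(Y).\tag{8}$$

A corner at the origin contributes nothing to the first term. To exploit this without any bound on $K$, we need suitable cutoffs. The last step in the next proof adapts the argument of Wienholtz (1958) for the essential self-adjointness of semibounded operators.

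Let $\Phi$ be the matrix solution of $L\Phi=0$ with $\Phi(0)=0$ and $\Phi'(0)=\mathrm{Id}$. For $\ell,\mu>0$, define the positive definite matrices

$$\Gamma_\ell^\pm=\int_{0\le\pm s\le\ell}\frac{\Phi^{\mathsf T}\Phi}{s^2+\mu}\,ds.$$

**Lemma 4.** *For each $e\in\mathbb R^n$ there is a test field $Y_{\ell,e}$, linear in $e$, supported in $[-\ell,\ell]$ and $C^1$ away from $0$, such that $Y_{\ell,e}(0)=e$ and*

$$\int_{\mathbb R}(s^2+\mu)|LY_{\ell,e}|^2ds=\big\langle(\Gamma_\ell^+)^{-1}e,e\big\rangle+\big\langle(\Gamma_\ell^-)^{-1}e,e\big\rangle.\tag{9}$$

*If $\gamma$ has no conjugate points, then $(\Gamma_\ell^\pm)^{-1}\to0$ as $\ell\to\infty$, for each fixed $\mu$.*

*Proof.* It suffices to treat $s\ge0$, since the other half is obtained by reversing $\gamma$. On $[0,\ell]$, solve

$$LY=\frac{\Phi\,(\Gamma_\ell^+)^{-1}e}{s^2+\mu},\qquad Y(\ell)=Y'(\ell)=0.$$

Integrating $(\Phi^{\mathsf T}Y'-\Phi'^{\mathsf T}Y)'=\Phi^{\mathsf T}LY$ gives $Y(0)=e$. Formula (9) follows by substitution.

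The matrices $\Gamma_\ell^+$ increase with $\ell$. Suppose that their least eigenvalue stays below a constant $C$. Then the sets $\{w:|w|=1,\ \langle\Gamma_\ell^+w,w\rangle\le C\}$ are nonempty, compact and nested, so they have a common point $w$. Thus $Z=\Phi w$ lies in $\mathcal S^+$.

Let $Z_m$ equal $\chi_mZ$ for $s\ge0$ and $0$ for $s\le0$. By (3),

$$E(Z_m)\le\frac{\|\chi'\|_\infty^2}{m^2}\int_m^{2m}|Z|^2ds\longrightarrow0.$$

Fix a smooth test field $W$ with $W(0)=w$. For large $m$, integration by parts gives $E(Z_m,W)=-\langle Z'(0),W(0)\rangle=-1$. This contradicts (2). $\square$

**Lemma 5.** *Suppose that $\gamma$ has no conjugate points and that $t\mapsto\gamma(s_0+t^3/3)$ is stable. If $Z^\pm\in\mathcal S^\pm$ and $Z^+(s_0)=Z^-(s_0)$, then $Z^+=Z^-$.*

*Proof.* The spaces $\mathcal S^\pm$ do not depend on the origin of arclength, so we may assume $s_0=0$. Put $e=(Z^-)'(0)-(Z^+)'(0)$, and let $Y_\ell=Y_{\ell,e}$ with $\mu=1$. Stability, (8) and Lemma 4 give

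$$0\le2E(Y_\ell)\le9\int_{\mathbb R}(1+s^2)|LY_\ell|^2ds\longrightarrow0.\tag{10}$$

Let $Z$ equal $Z^+$ for $s\ge0$ and $Z^-$ for $s\le0$. Integration by parts gives $E(Y_\ell,Z)=\langle Y_\ell(0),e\rangle=|e|^2$. On the other hand, $Y_\ell$ is $C^1$ on the support of $1-\chi$, so

$$E(Y_\ell,Z)=E(Y_\ell,\chi Z)-\int_{\mathbb R}\langle LY_\ell,(1-\chi)Z\rangle\,ds.$$

The first term tends to zero by (2) and (10). The second tends to zero by (10) and the Cauchy–Schwarz inequality, because $\int|Z|^2(1+s^2)^{-1}ds<\infty$. Hence $e=0$, and $Z^+$ and $Z^-$ have the same initial data. $\square$

### 3.3 Vanishing of the Curvature

The last ingredient is a Liouville theorem. It is an analytic counterpart of the recurrence of the oscillating random walk of Kemperman (1974) at the critical exponent $1/2$. See Rogozin and Foss (1978), and Menshikov et al. (2018) for the Lyapunov function method in that setting. We give a direct proof.

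**Lemma 6.** *If $\rho\ge0$ is smooth and both $M_+\rho\le0$ and $M_-\rho\le0$ on $\mathbb R$, then $\rho$ is constant.*

*Proof.* The function $t^{-2}\log|1-t^2|$ is integrable on $(0,\infty)$. Its antiderivative

$$\log\Big|\frac{1-t}{1+t}\Big|-\frac1t\log|1-t^2|$$

extends continuously across $t=1$ and tends to $0$ at $0$ and at $\infty$. So the integral vanishes. By scaling, the integral defining $M_+\log|\cdot|$ vanishes at every $s<0$, and the one defining $M_-\log|\cdot|$ vanishes at every $s>0$.

Fix $\delta>0$. Let $\psi$ be the convolution of $\log|\cdot|$ with a smooth probability density compactly supported in $(-\delta,\delta)$. Then $\psi$ is smooth and tends to $+\infty$ at $\pm\infty$. By Fubini's theorem, $M_+\psi=0$ on $(-\infty,-\delta]$ and $M_-\psi=0$ on $[\delta,\infty)$.

For $\varepsilon>0$, the function $h=\rho+\varepsilon\psi$ attains its minimum at some point $s_*$. Both $M_+h(s_*)$ and $M_-h(s_*)$ are strictly positive, since the integrands are nonnegative and are positive for large $t$. The hypotheses therefore force $|s_*|<\delta$. Letting $\varepsilon\to0$ gives $\rho\ge\min_{[-\delta,\delta]}\rho$ on $\mathbb R$, and letting $\delta\to0$ gives $\rho\ge\rho(0)$. By translation, every point is a global minimum of $\rho$. $\square$

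**Theorem 1.** *For a unit-speed geodesic $\gamma:\mathbb R\to Q$, the following are equivalent:*

1. *$R(\cdot,\gamma')\gamma'$ vanishes identically.*
2. *For every polynomial $\sigma$ of degree at most three, the Riemannian cubic $\gamma\circ\sigma$ has no biconjugate points.*

*In particular, a complete Riemannian manifold whose cubics have no biconjugate points is flat.*

*Proof.* If $K=0$, then $I(y)=\int|\ddot y|^2dt$ by (4), so statement 2 holds.

Assume statement 2. All the curves $\gamma\circ\sigma$ are stable, and $\gamma$ has no conjugate points by Lemma 2. Let $Z\in\mathcal S^+$ and $s_0\in\mathbb R$. Lemma 3 provides $Z^\pm\in\mathcal S^\pm$ with

$$Z^\pm(s_0)=Z(s_0),\qquad M_\pm(|Z^\pm|^2)(s_0)\le0.$$

Two applications of Lemma 5 give $Z=Z^-=Z^+$. Since $s_0$ was arbitrary, $|Z|^2$ satisfies both inequalities of Lemma 6 and is constant. Differentiating twice, we obtain $\langle KZ,Z\rangle=|Z'|^2\ge0$.

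By Lemma 3, the values of the fields in $\mathcal S^+$ at any given point fill $\mathbb R^n$. Hence $K\ge0$ everywhere. For a constant vector $e$, the absence of conjugate points gives

$$0\le E(\chi_me)=\frac{|e|^2}{m}\int(\chi')^2ds-\int\chi_m^2\langle Ke,e\rangle\,ds .$$

Letting $m\to\infty$ shows that $K=0$.

If this holds along every geodesic, then all sectional curvatures vanish. $\square$

### 3.4 Nonpositive Curvature

In the setting of the Cartan–Hadamard theorem, the instability can be measured exactly. Let $P=\bigcap_s\ker K(s)$. This is the space of parallel Jacobi fields, and its dimension is the *rank* of $\gamma$. The *Morse index* of a cubic is the largest dimension of a subspace on which $I$ is negative definite.

**Theorem 2.** *Suppose that $K\le0$, and let $q(t)=\gamma(t^3/3)$ for $|t|\le T$.*

1. *The Morse index of $q$ is at most $n-\operatorname{rank}\gamma$, with equality for all large $T$.*
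2. *If all planes containing $\gamma'$ have curvature at most $-\kappa^2$, where $\kappa>0$, then the index is $n-1$ as soon as $q$ has length at least $5/\kappa$.*

*Proof.* The form (4) splits along $P\oplus P^\perp$ and is nonnegative on $P$-valued fields. By density, the index may be computed on smooth compactly supported fields. If such a field vanishes at $t=0$, write it as $y=tg$ with $g$ smooth. Then (4) becomes

$$\mathcal L=|t\ddot g+t^5Kg|^2+2|\dot g|^2-2t^4\langle Kg,g\rangle+\frac d{dt}\big(2t|\dot g|^2\big).$$

Thus $I(y)\ge0$ whenever $y(0)\in P$, which proves the upper bound.

Choose $m>0$ with $P=\bigcap_{|s|\le m}\ker K(s)$. Minimize $\int_{-m}^m(|Y'|^2-\langle KY,Y\rangle)\,ds$ over $H^1$ fields for which $Y(0)$ is a unit vector in $P^\perp$. The minimum $c$ is attained. It is positive, because the integral vanishes only for constant fields with values in $P$.

Since $K\le0$, the geodesic has no conjugate points. By (8) and Lemma 4,

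$$I(Y_{\ell,e}\circ\sigma)\le(o(1)-2c)|e|^2\qquad(\ell\to\infty),$$

uniformly in $e\in P^\perp$. This proves statement 1.

For statement 2, rescale length and time so that $\kappa=1$, and take $\ell=5/2$. Rauch's comparison theorem gives $|\Phi(s)w|\ge|\sinh s|\,|w|$ for $w\perp\gamma'$. Moreover,

$$\int_0^\ell\frac{\sinh^2s}{s^2}ds\ge\ell+\frac{\ell^3}{9}+\frac{2\ell^5}{225}>5.$$

So for small $\mu$ we have $\Gamma_\ell^\pm\ge5\,\mathrm{Id}$ on the invariant subspace $(\gamma')^\perp$. For $e\ne0$ in this subspace, the field $Y=Y_{\ell,e}$ is normal to $\gamma$, and

$$E(Y)\ge\int(|Y'|^2+|Y|^2)\,ds\ge2|e|^2.$$

Then (8) and (9) give $I(Y\circ\sigma)\le(\tfrac{18}5-4)|e|^2<0$. $\square$

**Example 1.** In hyperbolic space of curvature $-1$ and dimension $n\ge2$, take two points at distance $d\ge5$ on a geodesic $\gamma$. Prescribe a duration $T$. At both points, prescribe the velocity $(3d/T)\gamma'$, directed from the first point toward the second.

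The only cubic inside $\gamma$ with these data is the curve of Theorem 2, up to an affine change of time. It has index $n-1$, so every global minimizer leaves $\gamma$. Reflecting a minimizer in $\gamma$ produces a second one.

## 4. Rigidity in the variational obstacle avoidance problem

We now restore the potential. For a curve $q$ on $[0,T]$, put $x(t)=q(Tt)$ and $\varepsilon=T^4$. Then

$$T^3J[q]=J_\varepsilon[x]:=\int_0^1\Big(\tfrac12|D_t\dot x|^2+\varepsilon V(x)\Big)dt .$$

A critical curve of $J_\varepsilon$ is determined by its *initial jet* $(x,\dot x,D_t\dot x,D_t^2\dot x)(0)$. This is a point of the connected $4n$-dimensional manifold $TQ\oplus TQ\oplus TQ$.

Solutions need not exist for all time. We let $\mathcal U$ be the set of pairs $(\varepsilon,\zeta)$, with $\varepsilon\ge0$, for which the solution with initial jet $\zeta$ exists on $[0,1]$. This set is relatively open, and on it the solution depends smoothly on $(\varepsilon,\zeta)$.

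### 4.1 $\Omega$-local Minimizers

**Theorem 3.**

1. *If $Q$ is not flat, then for every $V$ and all sufficiently small $T>0$ there is an unstable modified cubic on $[0,T]$.*
2. *If $V$ has a critical point that is not a global minimum, then there is an unstable modified cubic.*

*Proof.* If $Q$ is not flat, Theorem 1 and an affine change of time give a Riemannian cubic $x_0$ on $[0,1]$ and a field $y$ with $I(y)<0$. For small $\varepsilon$, the critical curve $x_\varepsilon$ of $J_\varepsilon$ with the same initial jet exists on $[0,1]$, and $x_\varepsilon\to x_0$ smoothly. The coefficients of the index forms, written in parallel frames that agree at $t=0$, converge as well. So the index form of $x_\varepsilon$ is negative on $y$ for small $\varepsilon$. This proves statement 1.

For statement 2 we may now assume that $Q$ is flat. Passing to the universal cover, we may take $Q=\mathbb R^n$. Let $p$ be a critical point of $V$, and choose $p'$ with $V(p')<V(p)$.

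Consider the data $\xi=\eta=(p,0)$ on $[0,T]$. The constant curve is critical and has cost $TV(p)$. A curve that moves to $p'$ in unit time, rests there, and returns in unit time has cost at most $C+TV(p')$, with $C$ independent of $T$. For large $T$ the constant curve is therefore not a global minimizer, so $J$ has at least two critical points.

Identify $\Omega$ with $H_0^2([0,T];\mathbb R^n)$, with norm $\|y\|=\|\ddot y\|_{L^2}$. Then $J\ge\frac12\|y\|^2$. The gradient $\nabla J$ is the identity plus a compact map, and it is Lipschitz on bounded sets. Each trajectory of $-\nabla J$ is thus bounded and exists for all positive time. It contains a sequence along which $\nabla J\to0$, so by compactness it accumulates at a critical point.

Suppose that all modified cubics are stable. Each extends to a slightly larger interval, so by Lemma 1 every critical point has positive definite Hessian. This Hessian is the identity plus a compact operator and is therefore coercive. Hence every critical point is an asymptotically stable equilibrium of the flow. The basins of attraction are open, disjoint and cover the connected space $\Omega$. So there is only one critical point, a contradiction. $\square$

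**Corollary 1.** *Suppose that $V$ attains its maximum. The following are equivalent:*

1. *No modified cubic has biconjugate points.*
2. *Every modified cubic is an $\Omega$-local minimizer.*
3. *$Q$ is flat and $V$ is constant.*

*Proof.* If statement 3 fails, Theorem 3 gives an unstable modified cubic, so statements 1 and 2 fail.

If statement 3 holds, then $I(y)=\int|\ddot y|^2dt$, which gives statement 1. Admissible curves that are $C^1$-close to a given cubic lift to curves in $\mathbb R^n$ with common boundary data. There $J$ is convex, which gives statement 2. $\square$

### 4.2 Global Minimizers

A *continuous optimal planner* of duration $T$ is a continuous map $TQ\times TQ\to C^0([0,T];Q)$ that assigns to each pair $(\xi,\eta)$ a global minimizer with these boundary data. To pass from unstable critical points to global minimizers, we need two lemmas.

**Lemma 7.** *Let $\varepsilon_k\to\varepsilon$ in $[0,\infty)$ and $\beta_k\to\beta$ in $TQ\times TQ$. Let $x_k$ minimize $J_{\varepsilon_k}$ with boundary data $\beta_k$. Then a subsequence converges in $C^3$ to a minimizer of $J_\varepsilon$ with data $\beta$.*

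*Proof.* Modifying a minimizer for $(\varepsilon,\beta)$ in charts near its endpoints shows that $\limsup J_{\varepsilon_k}[x_k]\le\min J_\varepsilon$. Hence $a_k=D_t\dot x_k$ is bounded in $L^2$. The speeds are then uniformly bounded, and by completeness the curves stay in a compact set.

In a parallel frame, (1) gives $|\ddot a_k|\le C(1+|a_k|)$. So $a_k$ is bounded in $H^2([0,1])$ and therefore in $C^1$. The $3$-jets of the curves thus stay in a compact set, and they are equicontinuous by (1). A subsequence converges in $C^3$. Its limit has data $\beta$ and cost at most $\min J_\varepsilon$. $\square$

In particular, minimizers that are always unique depend continuously on the data. Let $\Lambda$ be either a single positive number or the interval $(0,\infty)$, and put $\mathcal U_\Lambda=\{(\varepsilon,\zeta)\in\mathcal U:\varepsilon\in\Lambda\}$.

**Lemma 8.** *Suppose that a minimizer can be chosen for each $(\varepsilon,\beta)\in\Lambda\times TQ\times TQ$, continuously in the uniform topology. Then the pairs $(\varepsilon,\zeta)$ given by the initial jets of the chosen minimizers form a connected component of $\mathcal U_\Lambda$.*

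*Proof.* Let $\Psi(\varepsilon,\beta)\in\mathcal U_\Lambda$ be the pair associated with the chosen minimizer. By Lemma 7, uniform convergence of the chosen minimizers improves to $C^3$ convergence, so $\Psi$ is continuous.

Let $B$ send $(\varepsilon,\zeta)$ to $\varepsilon$ and the boundary data of the corresponding solution. Then $B\circ\Psi=\mathrm{id}$, so $\Psi$ is a continuous injection between manifolds of equal dimension. Its image is open by invariance of domain. The image is closed because it is the fixed-point set of $\Psi\circ B$, and it is connected because the domain of $\Psi$ is. $\square$

**Theorem 4.**

1. *Suppose that $Q$ is not isometric to $\mathbb R^n$. For every $V$ and all sufficiently small $T>0$, there is no continuous optimal planner of duration $T$, and some boundary data admit at least two global minimizers.*
2. *Suppose that $V$ has a critical point that is not a global minimum. Then, for some $T$, some boundary data admit at least two global minimizers.*

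*Consequently, if $V$ attains its maximum, the global minimizer is unique for all durations and boundary data if and only if $Q$ is isometric to $\mathbb R^n$ and $V$ is constant.*

*Proof.* For statement 1 it suffices, by Lemma 7, to exclude continuous planners. Restricting such a planner to zero velocities and a fixed endpoint contracts $Q$ to a point, as in Farber (2003). A complete flat contractible manifold is isometric to $\mathbb R^n$. This settles the flat case, so assume that $Q$ is not flat.

Let $x_0$ be the unstable cubic from the proof of Theorem 3, and put $p=x_0(0)$. For $0\le\lambda\le1$, let $\zeta_\lambda$ be the initial jet of the cubic $t\mapsto x_0(\lambda t)$. Thus $\zeta_0=(p,0,0,0)$. Let $\mathcal C$ be the union of this arc with a small closed coordinate ball about $\zeta_0$. Then $\mathcal C$ is compact and connected, and $\{0\}\times\mathcal C\subset\mathcal U$. For all small $\varepsilon>0$, the following hold:

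- $\{\varepsilon\}\times\mathcal C\subset\mathcal U$, because $\mathcal U$ is open.
- The solution with initial jet $\zeta_1$ is unstable, by the proof of Theorem 3.
- Every minimizer of $J_\varepsilon$ with data $((p,0),(p,0))$ has its initial jet in $\mathcal C$. This follows from Lemma 7, since the constant curve is the only minimizer of $J_0$ with these data.

If a continuous planner existed for such an $\varepsilon$, the component in Lemma 8 would meet $\{\varepsilon\}\times\mathcal C$ and hence contain it. An unstable curve would then be a global minimizer, which is impossible.

For statement 2, suppose that minimizers are always unique, and apply Lemma 8 with $\Lambda=(0,\infty)$. Undoing the time scaling identifies $\mathcal U_\Lambda$ with the open set $\{(T,\zeta):0<T<T_{\max}(\zeta)\}$, where $T_{\max}$ is the existence time for (1). This set is connected, since its projection onto the connected space of jets is open and has connected fibers. So every modified cubic is a global minimizer, contradicting Theorem 3.

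The final assertion follows from statements 1 and 2, together with the strict convexity of $J$ on $\mathbb R^n$ for constant $V$. $\square$

**Remark 1.** When $Q$ is not flat, the nonuniqueness persists within a homotopy class. Indeed, Theorem 4 applied to the universal cover gives two distinct homotopic curves in $\Omega$ that both minimize $J$ in their class.

**Remark 2.** The potential attains its maximum if $Q$ is compact, or if $V$ tends to zero at infinity. Some hypothesis is needed to conclude that $V$ is constant, because a convex potential on $\mathbb R^n$ gives a strictly convex functional. We do not classify the remaining case, in which $Q$ is flat and every critical point of $V$ is a global minimum. The conclusions about the metric hold for every $V$.

### 4.3 The Reduced Problem on Lie Groups

Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$ and a left-invariant metric, which is automatically complete. Along a modified cubic, take a basis $X_1,\dots,X_{2n}$ of the bi-Jacobi fields with $X(a)=D_tX(a)=0$. Goodman and Colombo (2023) form the matrix $A(t)$ whose rows are the left translates of $(X_i,D_tX_i)(t)$ to $\mathfrak g\times\mathfrak g$. By construction, $\det A(t)=0$ for $t>a$ exactly when $t$ is biconjugate to $a$.

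**Corollary 2.** *Suppose that $V$ attains its maximum. Then $\det A(t)\ne0$ for all $t>a$ along every modified cubic if and only if the following two conditions hold:*

1. *$V$ is constant.*
2. *There is an orthogonal splitting $\mathfrak g=\mathfrak b\oplus\mathfrak u$, where $\mathfrak b$ is an abelian subalgebra, $\mathfrak u$ is an abelian ideal, and $\operatorname{ad}_b$ is skew-adjoint for every $b\in\mathfrak b$.*

*Proof.* Condition 2 is equivalent to flatness of the metric (Milnor, 1976, Theorem 1.5). The result follows from Corollary 1. $\square$

A Lie algebra as in condition 2 is solvable. So by Theorem 3, on $\mathrm{SO}(3)$ and $\mathrm{SE}(3)$ the determinant vanishes along some modified cubics of arbitrarily short duration, for every left-invariant metric and every potential.

A smooth point-obstacle potential $V(g)=f(d^2(g,g_0))$ with $f$ nonincreasing attains its maximum at $g_0$. Unless it is constant, it produces biconjugate points and nonunique global minimizers on every $G$, including $\mathbb R^n$.
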